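# A Constraint Threshold for Extreme Point Nash-Stackelberg Equilibria of Linear Multilevel Programs in General Position

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bounded linear multidivisional multilevel programming problem need not have a Nash-Stackelberg equilibrium solution. This paper asks how many constraints such a failure requires when the constraint matrix, including any nonredundant sign restrictions, is in general position. Suppose that $n\ge2$ top-level divisions control one variable each, and that the lower levels, organized in any way, control $p\ge1$ variables. It is proved that the answer lies between $0.73$ and $1.07$ times $(p+1)2^{n/(p+1)}$. For $p=1$ and even $n$ it is exactly $2^{n/2+1}$. Below the lower bound, one extreme point is an equilibrium for all objective functions at once. Within the upper bound, equilibria fail to exist on an open set of data. The top-level regions that guarantee an equilibrium against every uniquely responding linear follower are also characterized.

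**Keywords:** multilevel optimization, game theory, shared constraints, equilibrium solutions, illumination of polytopes

## 1 Introduction

In a multidivisional multilevel programming problem, decision makers called *divisions* are arranged in levels and share one system of constraints. The levels act from the top down, and the divisions within a level play a Nash game. Yang and Bialas [11] formulated this model as an extension of two-level linear programming (see Bialas and Karwan [2]). Their Theorem 6 states that, under a uniqueness assumption, every bounded linear problem has an equilibrium at an extreme point.

In that generality the statement fails. An example of Pang and Fukushima [8] can be written as a linear problem with no equilibrium (Section 6.2). The usual existence theorems restrict the objectives. Rosen [9] requires concavity, and Kulkarni and Shanbhag [6] use a potential function in a modified game. For leaders with separate followers, Carvalho *et al.* [4] show that deciding existence is $\Sigma_2^p$-hard.

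This paper asks a question that appears to be new: *how many constraints does it take to destroy every equilibrium?* For constraints in general position and a fixed number of lower-level variables, the answer is exponential in the number of top-level divisions. With too few constraints there is a *deadlock*, a point that no top-level division can leave even with the help of all lower levels. The existence theorem therefore needs no assumption on the objectives or on uniqueness of responses. In particular:

> If $n$ players share a nonempty bounded set defined by fewer than $2^n$ linear inequalities in general position, then one of its extreme points is a pure equilibrium for every choice of payoff functions.

The underlying geometry is related to Soltan's problem of X-raying a convex body (see Bezdek and Khan [1]). That problem fixes the body and minimizes the number of directions. Here the directions are fixed and the number of facets is minimized.

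General position holds for almost every matrix, but it is a real restriction. It excludes typical sparse systems, such as those with box constraints and a lower level, and Section 6.2 shows that it cannot be dropped.

## 2 Example one

Two top-level divisions choose $x_1$ and $x_2$, and a bottom division then chooses $y$. The constraints define the tetrahedron

$$|x_1-\tfrac12x_2|\le y\le 1-|x_2|.$$

The bottom division and Division 1 minimize $y$, while Division 2 maximizes $y$.

The unique bottom response is $y=|x_1-\frac12x_2|$. Hence Division 1 always selects $x_1=\frac12x_2$, which gives $y=0$. Division 2 then gains by moving to $x_2=0$ if $x_2\neq0$, and to $x_2=\frac12$ otherwise. There is no equilibrium, although every level has at most one equilibrium response, as Assumption 1 of [11] requires. The best responses of Division 2 to $x_1=0$ are the two points $x_2=\pm\frac23$. Thus the convexity asserted in part (c) of the proof of [11, Theorem 5] does not hold.

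Here the feasible pairs $(x_1,x_2)$ form a parallelogram. Suppose instead that they formed a triangle with no side parallel to an axis. Each of the four sides of its bounding rectangle would touch it in a single vertex, so some vertex would be a corner of the rectangle. Neither division could move from that vertex. Section 4 extends this observation to any number of divisions.

## 3 A Definition of the Problem

### 3.1 Notation

There are $L$ levels. The top level, Level $L$, has $n$ divisions. Division $i$ controls $x_i\in\mathbb R^{d_i}$, where $1\le d_1\le\dots\le d_n$. Write $x=(x_1,\dots,x_n)\in\mathbb R^D$, let $x_{-i}$ be $x$ with $x_i$ omitted, and let $V_i\subseteq\mathbb R^D$ be the coordinate subspace of $x_i$. The variables of all lower levels form a vector $y\in\mathbb R^p$. The set

$$S=\{w=(y,x)\mid Aw\le b\}$$

is always assumed to be nonempty and bounded. The matrix $A$ has $M$ rows, and every sign restriction needed to describe $S$ is one of them. The projection $Q$ of $S$ onto the $x$-variables is the **top-level region**. Define

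$$q\equiv p+1,\qquad \kappa\equiv1+\sum_{i=1}^n2^{i-1}d_i .$$

Note that $\kappa\ge2^n$, with equality when every $d_i=1$.

Each division maximizes a real function of $w$. The problem is **linear** if all of these functions are linear. The solution concept is that of [11]. Let $S^1=S$. For a division at Level $k$, an **alternative** to $w\in S^k$ is a point of $S^k$ that agrees with $w$ in the variables of all other divisions at Levels $k,\dots,L$. The set $S^{k+1}$ consists of the points of $S^k$ to which no division at Level $k$ has a strictly better alternative. The points of $S^{L+1}$ are the **Nash-Stackelberg equilibrium solutions**, or *equilibria*.

The problem is **well posed** if, for every $k<L$, each feasible choice of the variables above Level $k$ extends to exactly one point of $S^{k+1}$.

### 3.2 Deadlocks and general position

For $w=(y,x)\in S$, let $S_i(w)\equiv\{(y',x')\in S\mid x'_{-i}=x_{-i}\}$.

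**Definition 1** *A point $w\in S$ is a* **deadlock** *if $S_i(w)=\{w\}$ for $i=1,\dots,n$.*

**Lemma 1** *A deadlock is an equilibrium for all objective functions and every organization of the lower levels.*

PROOF. Every alternative to $w$, for any division at any level, lies in some $S_i(w)$ and so equals $w$. Hence $w\in S^k$ implies $w\in S^{k+1}$ for $k=1,\dots,L$. ■

Kulkarni and Shanbhag [6, Example 3.1] use the same effect for a single leader whose feasible set shrinks to a point.

**Definition 2** *Let $A_{[i]}$ consist of the columns of $A$ that belong to $y$ and $x_i$. The problem is in* **general position** *if, for each $i$, every $p+d_i$ rows of $A_{[i]}$ are linearly independent.*

These matrices form an open dense set whose complement has measure zero. No condition is placed on $b$.

**Lemma 2** *In general position, if $S_i(w)\ne\{w\}$, then $S_i(w)$ contains an interior point of $S$.*

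PROOF. Let $G$ consist of the rows of $A_{[i]}$ whose constraints are active at $w$. By hypothesis, $Gu\le0$ for some $u\ne0$. It suffices to find $u'$ with $Gu'<0$, since a short step along $u'$ then makes every constraint strict.

If there is no such $u'$, Gordan's theorem provides a nonzero $\lambda\ge0$ with $\lambda G=0$. By general position, more than $p+d_i$ components of $\lambda$ are positive, and the corresponding rows have rank $p+d_i$. Since $\lambda Gu=0$ and $Gu\le0$, all of these rows annihilate $u$. Hence $u=0$, a contradiction. ■

Three questions will be considered:

1. When does the number of constraints force a deadlock?
2. How many constraints suffice to remove every equilibrium?
3. Can a top-level region guarantee an equilibrium for any other reason?

## 4 Equilibrium Solutions for Problems in General Position

Section 4.1 proves a theorem about polytopes, and Section 4.2 derives the existence theorem from it. Section 4.3 constructs problems without equilibria. These results are combined in Theorem 4.

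### 4.1 Properties of penetrable polytopes

Call a polytope $Q\subset\mathbb R^D$ **penetrable** if, for every extreme point $v$, some $v+V_i$ meets the interior of $Q$.

**Theorem 1** *Let $Q$ be penetrable. For any nonzero $u_1\in V_1,\dots,u_n\in V_n$, some facet of $Q$ has an outward normal $a$ with*

$$a u_i<0\qquad\text{for all } i=1,\dots,n. \tag{1}$$

PROOF. For each extreme point $v$, choose a vector $\xi_v$ in one of the subspaces $V_i$ so that $v+\xi_v$ is interior to $Q$. Triangulate $Q$ using only its extreme points. The barycentric coordinates of this triangulation are continuous functions $\mu_v\ge0$ with $\sum_v\mu_v(x)=1$ and $\sum_v\mu_v(x)v=x$. Define

$$\rho(x)\equiv\sum_v\mu_v(x)\,\xi_v .$$

The component $\rho_i(x)$ of $\rho(x)$ in $V_i$ is the sum of the terms with $\xi_v\in V_i$.

Suppose that $x$ lies on a facet with outward normal $a$. Every $v$ with $\mu_v(x)>0$ lies on the same facet, so $a\xi_v<0$. Therefore

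$$a\rho(x)<0,\qquad\text{and}\qquad a\rho_i(x)<0\ \text{ whenever }\rho_i(x)\ne0. \tag{2}$$

Fix an interior point $o$. Since also $a(o-x)<0$, the vector $(1-t)\rho(x)+t(o-x)$ is nonzero for all $x\in\partial Q$ and $0\le t\le1$. Hence the map $\rho/\|\rho\|$ from $\partial Q$ to the unit sphere is homotopic to the homeomorphism $x\mapsto(o-x)/\|o-x\|$. It must be onto, because a map that omits a point of the sphere is null-homotopic.

Consequently, at some $x\in\partial Q$, the vector $\rho(x)$ is a positive multiple of $u_1+\dots+u_n$. Each $\rho_i(x)$ is then a positive multiple of $u_i$. By (2), any facet containing $x$ satisfies (1). ■

When every $d_i=1$, Theorem 1 says that each open orthant contains a facet normal. The next count uses a slicing induction known from the illumination of products of discs (see Boltyanski and Martini [3], and Rotem *et al.* [10, Proposition 2.3]).

**Corollary 1** *A penetrable polytope has at least $\kappa$ facets. The bound is attained when $d_1=\dots=d_{n-1}=1$.*

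PROOF. Call a finite family of row vectors *complete* for $V_1,\dots,V_n$ if, for all nonzero $u_i\in V_i$, some member satisfies (1). It will be shown by induction that a complete family has at least $\kappa$ members. For $n=0$, completeness means that the family is nonempty.

For $n\ge1$, a complete family has at least $d_1$ members, since otherwise all of them would annihilate a nonzero vector of $V_1$. Choose a nonzero $u_1\in V_1$ that is annihilated by $d_1-1$ members. The members with $au_1<0$ form a complete family for $V_2,\dots,V_n$. Using $-u_1$, so do the members with $au_1>0$. The number of members is therefore at least

$$(d_1-1)+2\Big(1+\sum_{i=2}^n2^{i-2}d_i\Big)=\kappa .$$

For the last statement, take in each $V_i$ a $d_i$-simplex with the origin in its relative interior. The convex hull of these simplices is penetrable. Its polar is a product of simplices, so it has $\prod_i(d_i+1)$ facets. In the stated case this product is $2^{n-1}(d_n+1)=\kappa$. ■

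### 4.2 Existence of extreme point solutions

**Lemma 3** *The top-level region has at most $\frac{2}{q!}\left(\frac M2\right)^q$ facets.*

PROOF. Write $A=[A_y\ A_x]$, and let

$$\Lambda\equiv\Big\{\lambda\in\mathbb R^M\ \Big|\ \lambda\ge0,\ \lambda A_y=0,\ \sum_j\lambda_j=1\Big\}.$$

By Farkas' lemma, $Q$ is described by the inequalities $\lambda A_xx\le\lambda b$, one for each extreme point $\lambda$ of $\Lambda$.

Since $S$ is nonempty and bounded, $Aw\le0$ implies $w=0$. Thus $A$ has independent columns, and Stiemke's theorem gives a strictly positive $\lambda$ with $\lambda A=0$. It follows that $\Lambda$ has dimension $M-q\ge1$. It has at most $M$ facets. By McMullen's upper bound theorem [7], such a polytope has at most

$$\binom{\lfloor (M+q)/2\rfloor}{q}+\binom{\lfloor (M+q-1)/2\rfloor}{q}$$

extreme points. With $\nu=\lfloor(M+q)/2\rfloor$, this sum equals

$$\frac2{q!}\,\nu(\nu-1)\cdots(\nu-q+1)\qquad\text{or}\qquad\frac2{q!}\,\frac M2\,(\nu-1)\cdots(\nu-q+1),$$

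according as $M+q$ is odd or even. In both cases $2/q!$ is multiplied by $q$ positive factors with mean $M/2$. The arithmetic-geometric mean inequality completes the proof. ■

**Theorem 2** *Suppose that the problem is in general position and that*

$$M<2\left(\frac{q!\,\kappa}{2}\right)^{1/q}. \tag{3}$$

*Then some extreme point of $S$ is a deadlock. It is an equilibrium for all objective functions and every organization of the lower levels.*

PROOF. Suppose that no extreme point is a deadlock. Every extreme point $v$ of $Q$ is the projection of an extreme point $w$ of $S$. By Lemma 2, some $S_i(w)$ contains an interior point of $S$. Its projection is an interior point of $Q$ that lies in $v+V_i$. Hence $Q$ is penetrable.

Corollary 1 and Lemma 3 now give $\kappa\le\frac2{q!}(M/2)^q$, which contradicts (3). The second assertion follows from Lemma 1. ■

For a single level ($p=0$), condition (3) reads $M<\kappa$. This proves the statement displayed in the Introduction.

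### 4.3 Problems without equilibrium solutions

**Theorem 3** *Let $n\ge2$, $p\ge1$ and $d_1=\dots=d_n=1$. Fix any organization of the lower levels. Partition $\{1,\dots,n\}$ into sets $B_0,\dots,B_p$, where $B_0$ and $B_1$ are nonempty and the others may be empty. Among the linear problems with*

$$M=\sum_{j=0}^p2^{|B_j|}$$

*constraints, there is a nonempty open set of data ($A$, $b$ and the objective coefficients) for which the problem is well posed and has no equilibrium.*

PROOF. Renumber the divisions so that $1\in B_1$. Define

$$s\equiv y_1+\dots+y_p,\qquad z_1\equiv x_1-\frac12\sum_{i\in B_0}x_i,\qquad z_i\equiv x_i\quad(i\ne1).$$

The *nominal* problem has the following constraints, taken with all choices of signs:

$$\begin{aligned}
\text{group }0:&\qquad \sum_{i\in B_0}\pm z_i\le1-s,\\
\text{group }j:&\qquad \sum_{i\in B_j}\pm z_i\le 2y_j-\frac sp\qquad(j=1,\dots,p).
\end{aligned}$$

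The top-level divisions in $B_0$ maximize $s$. All other divisions, at all levels, maximize $-s$.

On $S$, the $p+1$ right-hand sides are nonnegative and sum to one. They determine $y$ and bound $z$, so $S$ is bounded. The point with $x=0$ and all $y_j=1/(2p)$ satisfies every constraint strictly. Hence, for data near the nominal data, the sets $S$ are nonempty and uniformly bounded. For such data the following also hold:

- For $j\ge1$, group $j$ can be written as $y_j\ge g_j(y,x)$, where $g_j$ is a maximum of affine functions not involving $y_j$. In each of these functions the coefficients of the other $y$-variables are positive, with sum close to $(p-1)/(2p-1)<\frac12$. Thus $g(\cdot,x)$ is nondecreasing and is a contraction with modulus $\frac12$ in the maximum norm.
- Decreasing $y$ preserves the constraints of group $0$.
- Every lower-level objective is strictly decreasing in each $y_j$.

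*The lower levels.* This part is a least element argument (compare Cottle and Veinott [5]). For $J\subseteq\{1,\dots,p\}$, let

$$T_J\equiv\{w\in S\mid y_j=g_j(w)\text{ for all }j\in J\}.$$

For $w\in S$, let $F_J(w)$ be the set of points of $S$ that differ from $w$ only in the variables $y_j$ with $j\in J$.

Start at any point of $F_J(w)$, and repeatedly replace $y_j$ by $g_j(y,x)$, simultaneously for all $j\in J$. No variable increases, and the monotonicity of $g$ preserves feasibility. By the contraction property, the iterates converge to a limit that does not depend on the starting point. Therefore $F_J(w)\cap T_J$ is a single point, and it is the componentwise least point of $F_J(w)$.

It is claimed that $S^k=T_J$, where $J$ indexes the variables below Level $k$. This is clear for $k=1$. Suppose that it holds for some $k<L$, and consider a division at Level $k$ whose variables are indexed by $I$. Its alternatives to $w\in S^k$ form the set $F_{J\cup I}(w)\cap T_J$. The least point of $F_{J\cup I}(w)$ belongs to this set and is the unique best alternative. So the division cannot improve exactly when $w\in T_{J\cup I}$. Intersecting over the divisions at Level $k$ proves the claim for $k+1$.

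Hence the problem is well posed. Let $y^*(x)$ be the fixed point of $g(\cdot,x)$. It is defined for all $x\in\mathbb R^n$ and is jointly continuous in $x$ and the data. The set $S^L$ consists of those points $(y^*(x),x)$ that satisfy group $0$.

*The top level for the nominal data.* At $y=y^*(x)$, adding the $p$ fixed point equations in the form $\sum_{i\in B_j}|z_i|=2y_j-s/p$ gives

$$s=\sum_{i\notin B_0}|z_i|.$$

Group $0$ then becomes $\|z\|_1\le1$. Every feasible $x$ falls under one of three cases.

(a) Some $i\notin B_0$ has $z_i\ne0$. Division $i$ changes $x_i$ to make $z_i=0$. Both $s$ and $\|z\|_1$ decrease.

(b) $s=0$, and some $i\in B_0$ has $x_i\ne0$. Division $i$ changes $x_i$ to zero. Then $s$ increases by $|x_i|/2$, and $\|z\|_1$ decreases by the same amount.

(c) $z=0$. Any division $i\in B_0$ changes $x_i$ to $\frac12$. Then $s=\frac14$ and $\|z\|_1=\frac34$.

In each case a division strictly improves, and its new point satisfies group $0$ strictly.

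*Nearby data.* Suppose that a sequence of problems converging to the nominal problem had equilibria. Along a subsequence, their top-level decisions converge to a nominally feasible $x$. At $x$, some Division $i$ strictly improves by selecting a value $\xi$ that makes group $0$ strict. By the continuity of $y^*$, selecting $\xi$ is feasible and strictly improving at all late terms of the subsequence. This is a contradiction. ■

After a translation, all of these sets $S$ lie in the positive orthant. The problems then have the form used in [11], with redundant sign restrictions.

### 4.4 The threshold

**Theorem 4** *Let $n\ge2$, $p\ge1$ and $d_1=\dots=d_n=1$. Fix any organization of the lower levels. Let $M^*$ be the least number of constraints in a linear problem in general position that has no extreme point equilibrium. Then*

$$\frac2e\;<\;\frac{M^*}{(p+1)\,2^{n/(p+1)}}\;\le\;\frac{2}{e\ln2}.$$

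*If $p=1$ and $n$ is even, then $M^*=2^{n/2+1}$. The same conclusions hold if $M^*$ is defined by the absence of all equilibria, and also if only well posed problems are admitted.*

PROOF. Here $\kappa=2^n$. Theorem 2 and the inequality $q!>2(q/e)^q$ give

$$M^*\ge2\,(q!/2)^{1/q}\,2^{n/q}>\frac2e\,q\,2^{n/q}. \tag{4}$$

Write $n=qm+t$ with $0\le t<q$. Apply Theorem 3 with $t$ sets of size $m+1$ and $q-t$ sets of size $m$. At least two of these sets are nonempty. The resulting open set of data contains problems in general position, so

$$M^*\le(q+t)2^m=q\,2^{n/q}\,(1+t/q)\,2^{-t/q}. \tag{5}$$

The maximum of $(1+\tau)2^{-\tau}$ is $2/(e\ln2)$, which gives the upper bound. For $q=2$ and even $n$, the first bounds in (4) and (5) both equal $2^{n/2+1}$. Theorems 2 and 3 apply equally to each of the other definitions of $M^*$. ■

For example, take forty top-level divisions with one variable each, and a single lower-level variable. Every problem in general position with fewer than $2^{21}=2{,}097{,}152$ constraints has an extreme point equilibrium. Some problems in general position with exactly that many constraints have no equilibrium.

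## 5 Regions That Guarantee Equilibrium Solutions

This section answers question (3), and general position is not assumed. For $x\in Q$, let $Q_i(x)\equiv Q\cap(x+V_i)$. Call the section $Q_i(x)$ **exclusive** if $Q_j(x')=\{x'\}$ for all $x'\in Q_i(x)$ and all $j\ne i$. That is, no other top-level division can move at any point of the section.

**Theorem 5** *Let $n\ge2$, and let $Q\subset\mathbb R^D$ be a nonempty polytope. Consider all well posed linear two-level problems with top-level region $Q$ and one bottom division, which may control any number of variables. The following are equivalent:*

*(a) Every such problem has an equilibrium.*

*(b) Every such problem has an equilibrium at an extreme point of $S$.*

*(c) $Q$ has an exclusive section.*

PROOF. The subspace parallel to $Q_i(x)$ is the intersection of $V_i$ with the null spaces of some rows defining $Q$. Only finitely many subspaces arise in this way. Hence there is a linear function $\phi$ that is nonconstant on every section with more than one point. Let $\ell_i(x)$ be the length of the interval $\phi(Q_i(x))$, and define

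$$h_i(x)\equiv\sum_{j\ne i}\ell_j(x),\qquad H_i(x)\equiv\max\{h_i(x')\mid x'\in Q_i(x)\}.$$

Each of these nonnegative functions is the value of a linear maximization problem with $x$ in its right-hand side. So each is continuous, concave and piecewise linear on $Q$. Moreover, $Q_i(x)$ is exclusive exactly when $H_i(x)=0$.

*(c) implies (b).* Suppose that $H_i$ has a zero. It is a nonnegative concave function of $x_{-i}$ alone, so it vanishes at an extreme point $\bar x_{-i}$ of the projection of $Q$ onto those variables. Then $E=\{w\in S\mid x_{-i}=\bar x_{-i}\}$ is a face of $S$ that meets $S^2$.

By complementary slackness for the bottom problem, $S^2$ is a union of faces of $S$ (see also [2]). Hence the objective of Division $i$ attains its maximum over $E\cap S^2$ at an extreme point of $S$. At that point no other top-level division can change its variables, and the bottom response is unique. The point is an equilibrium.

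*(b) implies (a).* This is immediate.

*(a) implies (c).* Suppose that every $H_i$ is positive on $Q$. Then $\max_i\ell_i$ is also positive, since all $H_i$ vanish at a common zero of the $\ell_i$. Choose $\delta>0$ so that, throughout $Q$, every $H_i\ge4n\delta$ and $\max_i\ell_i\ge2\delta$. Give Division $i$ the payoff

$$f_i(x)\equiv\min\{0,\;h_i(x)-2n\delta\}-\operatorname{dist}\big(\phi(x),\ \delta(\tfrac in+\mathbb Z)\big)\ \le\ 0 .$$

If $\ell_i(x)\ge2\delta$, then $f_i$ vanishes somewhere on $Q_i(x)$. To see this, choose $x'\in Q_i(x)$ with $h_i(x')\ge4n\delta$. On the subset $\frac12x'+\frac12Q_i(x)$ of $Q_i(x)$, concavity gives $h_i\ge2n\delta$, while $\phi$ ranges over a closed interval of length at least $\delta$.

Now suppose that $x$ maximizes each $f_i$ over $Q_i(x)$. Choose $i$ with $\ell_i(x)\ge2\delta$. Then $f_i(x)=0$, so $h_i(x)\ge2n\delta$, and some $j\ne i$ has $\ell_j(x)\ge2\delta$. Therefore $f_j(x)=0$ as well. This places $\phi(x)/\delta$ in both $\frac in+\mathbb Z$ and $\frac jn+\mathbb Z$, which is impossible.

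It remains to obtain these payoffs from a linear problem. On $Q$, write $f_i=\alpha_i-\beta_i$, where $\alpha_i$ and $\beta_i$ are minima of finitely many affine functions. This is possible because the first term of $f_i$ is such a minimum, and the second is a continuous piecewise linear function of the single bounded quantity $\phi(x)$. For a large constant $K$, impose

$$x\in Q,\qquad -K\le y_i\le\alpha_i(x),\qquad -K\le y_i'\le\beta_i(x)\qquad(i=1,\dots,n).$$

Let the bottom division maximize $\sum_i(y_i+y_i')$, and let Division $i$ maximize $y_i-y_i'$. The unique bottom response is $y_i=\alpha_i(x)$ and $y_i'=\beta_i(x)$. The problem is well posed, has top-level region $Q$, and has no equilibrium. ■

**Corollary 2** *For a problem in general position with $n\ge2$, the top-level region satisfies the conditions of Theorem 5 if and only if $S$ has a deadlock.*

PROOF. The projection of a deadlock is a one-point exclusive section. Conversely, let $Q_i(x)$ be exclusive and let $w=(y,x)\in S$. Every division can move at an interior point of $Q$, so $Q_i(x)$ contains no such point. Neither does $Q_j(x)=\{x\}$ for $j\ne i$. By Lemma 2, $w$ is a deadlock. ■

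## 6 Finding Equilibrium Solutions

### 6.1 An enumeration procedure

Under the hypotheses of Theorem 2, the following procedure ends at an equilibrium.

**Step 1:** Select an extreme point $w$ of $S$ that has not been examined.

**Step 2:** For each $i$, let $G_i$ consist of the rows of $A_{[i]}$ that are active at $w$. Test whether $G_iu<0$ has a solution.

**Step 3:** If none of the $n$ systems has a solution, stop. By Lemma 2, $w$ is a deadlock. Otherwise, go to Step 1.

The procedure in [11] solves two-level programs to test an extreme point. This one solves $n$ linear feasibility problems for any number of levels, and it does not use the objectives. It may still examine exponentially many points.

### 6.2 Example two

The game of Pang and Fukushima [8] shows that general position is needed. Take the $2n+3$ constraints

$$0\le x_i\le1\quad(i=1,\dots,n),\qquad 0\le y\le1,\qquad y\ge1-x_1-x_2 .$$

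The bottom division minimizes $y$. Division 1 minimizes $\frac12x_1+y$, Division 2 maximizes $\frac12x_2+y$, and the other objectives are arbitrary.

Division 1 always selects $x_1=1-x_2$, so $y=0$ at any equilibrium. Division 2 can secure $\frac12$, so an equilibrium must have $x_2=1$ and $x_1=0$. But then Division 2 obtains $1$ by moving to $x_2=0$. There is no equilibrium, although $M=2n+3$ satisfies (3) for all $n\ge7$.

## 7 Conclusions

The extreme point theorem of Yang and Bialas holds for every problem in general position that satisfies (3), without their uniqueness assumption and without linear objectives. When each top-level division controls one variable, condition (3) is best possible within a factor of $1/\ln2<1.45$ for every organization of the lower levels. With a single lower-level variable and an even number of such divisions, it is exactly best possible.

The equilibrium supplied by Theorem 2 exists because no division can move, and it may be poor for all of them. If such a problem has only one equilibrium, then the constraints alone determine it.

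Three matters are not settled here: the exact value of $M^*$ in general, the threshold when the top-level divisions control vectors, and whether the deadlock of Theorem 2 can be found in polynomial time.
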